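\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
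\newcommand{\one}{\mathbf{1}}

\title{What is a pretrained score worth?\\ Diffusion alignment versus learning from scratch, for every base distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples a pretrained diffusion model is worth when one estimates the guidance toward a tilted target $q_0\propto w\,p_0$, where $w$ is bounded above and below and otherwise arbitrary. An informed learner knows $p_0$ exactly and makes $n$ adaptive queries to $w$. An uninformed learner sees $N$ labelled samples and has no model. We prove that, for every probability measure $p_0$ on $\R^d$, the error of the best informed learner at noise level $\sigma$ is matched, up to a constant factor and an additive $\eps$, by a universal uninformed estimator at noise level $\Lambda\sigma$ with $N=n\,d^{O(1+\log d/\log\Lambda)}$, once $\Lambda$ exceeds a fixed power of $\log(nd)/\eps$. The estimator also learns the noised base distribution in total variation. Thus a distribution that can be aligned from few labels can be pretrained from quasi-polynomially more samples. The factor is optimal up to the constant in the exponent, $\Lambda$ must be at least of order $\sqrt{\log d}$, and at $\Lambda=1$ the two sample sizes can be $O(1)$ and $e^{\Omega(d)}$. The proof characterizes the distributions on which alignment is cheap: up to logarithmic factors in the noise level, they are those that split into few cells with small Poincar\'e constant.
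\end{abstract}

\section{Introduction}\label{sec:intro}

A score-based diffusion model \citep{song} represents a distribution $p_0$ on $\R^d$ through its noisy versions. After a deterministic change of scale and time, its forward process is
\begin{equation}\label{eq:forward}
Y_u=X+W_{u^2},\qquad u>0,\qquad X\sim p_0,
\end{equation}
with $W$ an independent Brownian motion. The model stores the score $\nabla\log p_u$ of the density of $Y_u$ and uses it to run \eqref{eq:forward} backwards. To align the model with a weight $w$ is to make it sample from $q_0\propto w\,p_0$. This is achieved by adding to the score the guidance
\begin{equation}\label{eq:guidance}
g^*(u,y)=\nabla\log\E[w(X)\mid Y_u=y],
\end{equation}
which has to be estimated from evaluations of $w$.

\citet{suchkov} observed that the pretrained model has a second use. The conditional expectation in \eqref{eq:guidance} solves a parabolic equation whose coefficient is the score, so the score is side information for the estimation problem. For weights bounded below and $\beta$ a free smoothness index, a penalty on the residual of this equation gives the rate $n^{-2(\beta-1)/(2(\beta-1)+d)}$ up to logarithms, which is faster than the classical rate for a derivative. This raises the question we address: \emph{how many samples can knowledge of the score save?}

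In fixed dimension it cannot improve the rate. Once the sampler is stopped at a positive noise level, the rate $1/n$ is available for compactly supported data without any model (Corollary~\ref{cor:fixed}). The constant, however, is exponential in $d$. The question is therefore one about high dimension, where the answer depends on $p_0$, and we make the comparison separately for each $p_0$.

On one side is an \emph{informed} learner, which knows $p_0$, has unlimited computation, and chooses where to query $w$. It covers every possible use of the score. On the other side is an \emph{uninformed} learner, which has only a labelled sample. The first faces a local problem, since its target is within a bounded factor of a known law. The second must locate its target among all laws on $\R^d$. There is no evident reason for the two costs to be related, and at equal noise levels they can be exponentially far apart. Our main result is that they are related, for every $p_0$, once the uninformed learner may stop at a polylogarithmically higher noise level.

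\paragraph{Contribution.}
\begin{itemize}[leftmargin=1.4em,itemsep=2pt,topsep=3pt]
\item We construct one uninformed estimator that competes with the best informed learner on every base distribution (Theorem~\ref{thm:main}). It pays a factor $\Lambda$ in the noise level and a factor $d^{O(1+\log d/\log\Lambda)}$ in the sample size. No assumption is made on the support, tails, smoothness or geometry of $p_0$.
\item We identify the quantity that governs the label complexity of alignment (Theorem~\ref{thm:structure}). It is the number of cells of small Poincar\'e constant needed to cover $p_0$. Few such cells are both sufficient and necessary, whereas low intrinsic dimension is only sufficient.
\item We show that both losses are needed (Theorem~\ref{thm:lower}). The sample factor is optimal up to the constant in its exponent. For $\Lambda=o(\sqrt{\log d})$ the uninformed cost can be superpolynomial in the informed one, even after that factor is allowed. For $\Lambda=1$ the score can replace $e^{\Omega(d)}$ samples by $O(1)$ labels.
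\end{itemize}

\subsection*{Related work}

\textbf{Inference-time alignment.} \citet{chang} and \citet{suchkov} prove nonparametric rates for penalized regression estimators of the guidance. The former obtain adaptation to a linear subspace, and the latter asks for a theory in the intrinsic dimension. \citet{moreira} expand \eqref{eq:guidance} in the singular functions of the conditional expectation operator, and our informed estimator (Lemma~\ref{lem:informed}) is a projection of that kind. These works give sufficient conditions. We know of no earlier result that deduces structure of $p_0$ from the learnability of its guidance, or that bounds the advantage of knowing the score for arbitrary $p_0$.

\textbf{Statistical theory for diffusion models.} Minimax rates over smoothness classes \citep{oko} deteriorate with the dimension. Quasi-polynomial guarantees are known for structured classes such as Gaussian mixtures \citep{gatmiry}. The closest result is due to \citet{baliga}: for laws with bounded curvature and uniformly bounded posterior covariance, the score at a fixed noise level costs $\exp(\Theta(\log^2d))$ samples. Our upper bound replaces membership in a class by the informed risk of the distribution at hand. Two of our tools appear in that paper: polynomial approximation is proved through the decay of test functions orthogonal to polynomials, and packings are obtained from random fields by Gaussian concentration. Our lower bounds (ii) and (iii) rest on the same high-degree phenomenon as its lower bound. Related entropy estimates are given by \citet{bizeul}.

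\textbf{Unlabelled data and expander decompositions.} In learning theory, learnability under each known marginal does not imply learnability under an unknown one \citep{dudley}; see \citet{golovnev} for a quantitative separation. Theorem~\ref{thm:main} is an implication of this kind that does hold. Its first step adapts the decomposition of graphs into expanders \citep{kannan,gharan}. In the opposite direction, \citet{koehler} use the higher-order spectral gap of mixtures of Poincar\'e measures. The polynomials in Lemma~\ref{lem:poly} and their variance bound were used for clustering by \citet{liu}. The exponential separation uses a random code in the second-order regime of \citet{polyanskiy}.

\section{Setup}\label{sec:setup}

\textbf{Notation and conventions.} Let $\gamma_u$ be the centred Gaussian density with covariance $u^2I$, and write $P_u=P*\gamma_u$ for a probability measure $P$. For the base and the target we write $p_u$ and $q_u$. The Ornstein--Uhlenbeck process at time $t$ is $e^{-t}Y_u$ with $u^2=e^{2t}-1$. The Poincar\'e constant $\CP(\mu)$ is the least $C$ with $\Var_\mu f\le C\int|\nabla f|^2d\mu$ for all locally Lipschitz $f$.

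\textbf{Assumptions.} There is one hypothesis, and it concerns the weight.

\begin{assumption}[Weight]\label{ass:weight}
Numbers $0<B<\bar B$ are given, and $w:\R^d\to[B,\bar B]$ is measurable. We call such $w$ \emph{admissible} and put $\kappa=\bar B/B$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. The relation $\asymp$ hides such constants. Approximate minimizers are taken from countable dense families, so that they are measurable.

\textbf{Target and guidance.} Put $Z=\E w(X)$, $q_0=wp_0/Z$ and $h^*(u,\cdot)=q_u/p_u$, so that $g^*=\nabla\log h^*$. For a vector field $g(u,y)$ and a terminal noise level $\sigma>0$, define the energy along the path and the loss by
\begin{equation}\label{eq:loss}
\En_\sigma(g)=\int_\sigma^\infty|g(u,Y_u)|^2\,u\,du,\qquad
\Loss_\sigma(\hat g)=\E\big[1\wedge\En_\sigma(\hat g-g^*)\big],
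\end{equation}
the expectation being over a fresh path \eqref{eq:forward}. Without the truncation at $1$, this is the squared $L^2$ guidance error of \citet{suchkov}, integrated over all times whose noise level exceeds $\sigma$. For informed learners the truncation changes the minimax risk only by a constant factor (Proposition~\ref{prop:loss}). For uninformed learners we state the main bounds in total variation as well.

\textbf{Two learners.} An informed learner may depend arbitrarily on $p_0$. It evaluates $w$ at $n$ points, chosen adaptively and possibly at random. Its minimax risk is
\begin{equation}\label{eq:risk}
\Risk_n(p_0,\sigma)=\inf_{\text{informed }\hat g}\ \sup_{w\text{ admissible}}\E\,\Loss_\sigma(\hat g).
\end{equation}
An uninformed learner does not depend on $p_0$. It observes $(X_i,w(X_i))_{i\le N}$ with $X_i$ independent of law $p_0$.

\section{Harmonicity and the guidance loss}\label{sec:harmonic}

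Errors in the guidance can be read off errors in densities at the single noise level $\sigma$. The reason is the following classical fact, which also underlies the energy identity of \citet{suchkov}.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $P,Q,Q'$ be probability measures, let $X\sim P$ in \eqref{eq:forward}, and put $h=Q_u/P_u$, $h'=Q'_u/P_u$. As $u$ decreases from $\infty$, $h(u,Y_u)$ is a continuous martingale started at $1$. Its covariation with $h'(u,Y_u)$ down to level $\sigma$ is $2\int_\sigma^\infty(\nabla h\cdot\nabla h')(u,Y_u)\,u\,du$.
\end{lemma}

\begin{proposition}[Comparison of losses]\label{prop:loss}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $h,h'$ and $g,g'$ be the density ratios and guidances of two admissible weights over the same base. Then
\[
\E[1\wedge\En_\sigma(g-g')]\asymp\E\,\En_\sigma(g-g')\asymp\|h(\sigma,\cdot)-h'(\sigma,\cdot)\|^2_{L^2(p_\sigma)}.
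\]
\item For any probability measures $P,P'$, with $X\sim P$,
\[
\E\big[1\wedge\En_\sigma\big(\nabla\log(P_u/P'_u)\big)\big]\le8\int\frac{(P_\sigma-P'_\sigma)^2}{P_\sigma+P'_\sigma}\le16\,\TV(P_\sigma,P'_\sigma).
\]
\end{enumerate}
\end{proposition}

The square root of the truncated loss is a distance between vector fields. An informed learner can therefore replace its output by a nearly closest guidance of an admissible weight, and by (i) any of the three losses may be used in \eqref{eq:risk}.

An uninformed learner obtains a sample from $q_0$ by accepting each $X_i$ with probability $w(X_i)/\bar B$. Given estimates $\hat P$ of $p_0$ and $\hat Q$ of $q_0$, it can use
\begin{equation}\label{eq:plugin}
\hat g(u,\cdot)=\nabla\log(\hat Q_u/\hat P_u).
\end{equation}
Together with (ii), the $\chi^2$ bound for smoothed empirical measures \citep{goldfeld} settles the case of fixed dimension.

\begin{corollary}[Fixed dimension]\label{cor:fixed}
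Suppose $p_0$ is carried by $m$ sets of diameter at most $a\sigma$. If $\hat P$ and $\hat Q$ are the empirical measures of all points and of the accepted points, then $\E\,\Loss_\sigma(\hat g)\le Cme^{a^2}/N$.
\end{corollary}

For $p_0$ supported in $[-1,1]^d$, the choice $a=\sqrt d$ gives $C(e+2e/\sigma)^d/N$. The proofs for this section are in Appendix~\ref{app:harmonic}.

\section{From labels to isoperimetry}\label{sec:structure}

Corollary~\ref{cor:fixed} counts sets of small diameter. In high dimension this is the wrong count, because a set can be very wide while noise still hides the position inside it. The right count is the following.

\begin{definition}[Poincar\'e covering number]\label{def:cover}
$\Ncov(P;r,\delta)$ is the least number of disjoint Borel sets $A_1,\dots,A_m$, of positive mass and of total mass at least $1-\delta$, such that $\CP\big(P(\cdot\mid A_i)*\gamma_r\big)\le2r^2$ for every $i$.
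\end{definition}

A point mass gives $\CP=r^2$, so each cell is required to look like a point at resolution $r$. Every set of diameter $r/2$ qualifies, by \eqref{eq:hs} and Lemma~\ref{lem:channel}. So does a cube of side $r$ with the uniform measure, although its diameter is $r\sqrt d$.

\begin{theorem}[Label complexity of alignment]\label{thm:structure}
Let $p_0$ be any probability measure on $\R^d$, $\sigma>0$ and $n\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For all $r>0$ and $\delta\ge0$,
\[
\Risk_n(p_0,\sigma)\le C\Big(\frac{\Ncov(p_0;r,\delta)}{n}+\frac{r^2}{\sigma^2}+\delta\Big).
\]
\item Conversely, for $\eps\in(0,1]$ and $m=\lceil n/\eps\rceil$,
\[
\Ncov\Big(p_0;\ \frac{12\,\sigma\log(8m)}{\eps},\ C\big(\Risk_n(p_0,\sigma)+\eps\big)\Big)\le m.
\]
\end{enumerate}
\end{theorem}

Neither bound involves the dimension. For (ii), proved in Appendix~\ref{app:structure}, we label the data so as to maximize a small multiple of the entropy of the label, minus the error of decoding the label from $Y_\sigma$. A heavy cell has no bottleneck, since cutting along one would gain more entropy than it costs in error. The light cells can be decoded, so a weight that is random on them can be learned only by querying each one. If the informed risk is small, they must carry little mass.

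\section{Estimator and main result}\label{sec:main}

Theorem~\ref{thm:structure} does not yet help an uninformed learner, since the cells are unknown and may have arbitrary shapes. The estimator never looks for them. It uses only the fact that, after more noise is added, the law of each cell has a short description.

\begin{definition}[Autoregressive class]\label{def:class}
Divide $[-2d,2d]$ into $4d^3$ equal bins. A density belongs to $\mathcal A_k$ if, for each $i$, the conditional law of $y_i$ given $y_{<i}$ is a histogram on these bins whose vector of probabilities is an $\ell_1$-projection onto the simplex of a vector of polynomials in $y_{<i}$. The polynomials have degree less than $k$ and lie in a fixed finite net, specified in Lemma~\ref{lem:net}.
\end{definition}

The density estimator has parameters $(m,k,u)$ and takes an unlabelled sample from a law $P$. Rescale so that $u=1$, and add independent $\gamma_1$ noise to every point. Use the first $md$ points as centres. The candidates are the mixtures of $m$ members of $\mathcal A_k$, each translated by a centre, with weights in a fixed $1/d$-net of the simplex in $\ell_1$. Select a candidate by the minimum distance method of Yatracos on the remaining points. Finally, return a finitely supported $\hat P$ for which $\hat P_1$ is, within $1/d$, closest in total variation to the selected candidate.

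\begin{proposition}[Learning from few cells]\label{prop:density}
Let $1\le k\le d$ and suppose $\Ncov(P;r,\delta)\le m$ for some $r\le u\,d^{-5/k}/(4\sqrt k)$. With at least $md^{k+7}$ points, $\E\,\TV(\hat P_u,P_u)\le C(\delta+1/d)$.
\end{proposition}

This is proved in Appendix~\ref{app:density}. We apply the estimator to all points to get $\hat P$ and to the accepted points to get $\hat Q$, and define $\hat g$ by \eqref{eq:plugin}.

\begin{theorem}[The worth of the score]\label{thm:main}
Let $d\ge2$, $n\ge1$, $\sigma>0$ and $\eps\in[1/d,1]$. Put $\Lambda_0=C\eps^{-1}\log(nd)\sqrt{\log d}$ with $C$ large enough, and let
\begin{equation}\label{eq:budget}
\Lambda\ge e\Lambda_0,\qquad N\ge n\,d^{\,10+5\log d/\log(\Lambda/\Lambda_0)}.
\end{equation}
Choose $m=\lceil n/\eps\rceil$, $k=\lceil5\log d/\log(\Lambda/\Lambda_0)\rceil$ and $u=\Lambda\sigma$. Then, for every probability measure $p_0$ on $\R^d$ and every admissible $w$,
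\begin{equation}\label{eq:main}
\E\Big[\Loss_{u}(\hat g)+\TV(\hat Q_u,q_u)+\TV(\hat P_u,p_u)\Big]\le C\big(\Risk_n(p_0,\sigma)+\eps\big).
\end{equation}
\end{theorem}

For $\Lambda\ge\Lambda_0^2$ it suffices that $N\ge n\,d^{10+10\log d/\log\Lambda}$. The second term in \eqref{eq:main} is a sampling guarantee, since $\hat Q_u$ is an explicit Gaussian mixture. The third term uses no labels. It bounds the sample complexity of pretraining by the label complexity of alignment.

\begin{proof}
The left side is at most $3$ and $\eps\ge1/d$, so we may assume that $d$ exceeds a constant depending on $\kappa$. Then $k\le6\log d\le d$. Also $m\le nd$.

Step 1 (cells of the base). By Theorem~\ref{thm:structure}(ii), $\Ncov(p_0;r,\delta)\le m$ with $r=12\sigma\log(8m)/\eps$ and $\delta=C(\Risk_n(p_0,\sigma)+\eps)$.

Step 2 (cells of the target). On each cell, the smoothed conditional laws under $q_0$ and $p_0$ have a density ratio that varies by a factor of at most $\kappa$. By Lemma~\ref{lem:channel}(i), the same cells show that $\Ncov(q_0;r',\kappa\delta)\le m$ with $r'=\sqrt{2\kappa}\,r$.

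Step 3 (densities). The choice of $k$ gives $d^{-5/k}\ge\Lambda_0/\Lambda$, and the choice of $\Lambda_0$ gives $r'\le\sigma\Lambda_0/(4\sqrt k)$. Hence $r\le r'\le u\,d^{-5/k}/(4\sqrt k)$. By \eqref{eq:budget}, $N\ge2\kappa md^{k+7}$. At least $md^{k+7}$ points are therefore accepted, except with probability $e^{-N/(8\kappa)}\le1/d$. Proposition~\ref{prop:density} now bounds both total variation terms.

Step 4 (guidance). We have $\hat g-g^*=\nabla\log(\hat Q_v/q_v)-\nabla\log(\hat P_v/p_v)$ at each level $v\ge u$. Apply Proposition~\ref{prop:loss}(ii) to each term, using $p_0\le\kappa q_0$ for the first.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix $\eps\in(0,1/4]$ and $\sigma>0$. Call a triple $(\Lambda,n,N)$ \emph{separated} if there are a finite family $\mathcal P$ of laws on $\R^d$ and one admissible weight $w$ with the following two properties. First, $\Risk_n(p_0,\sigma)\le C\eps$ for every $p_0\in\mathcal P$. Second, all estimators $\hat g$ and $\hat q$ based on $N$ samples satisfy
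\[
\max_{p_0\in\mathcal P}\E\,\Loss_{\Lambda\sigma}(\hat g)\ge c,\qquad
\max_{p_0\in\mathcal P}\E\,\TV(\hat q,q_{\Lambda\sigma})\ge c,
\]
even if they know $\mathcal P$ and $w$. The constants $c,C$ do not depend on $\eps$.

\begin{theorem}[Separations]\label{thm:lower}
For $d\ge d_0(\eps,\kappa)$ and $N\ge1$, the following triples are separated.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{clll}
\hline
 & noise ratio & informed labels & uninformed samples\\
\hline
\textup{(i)} & $\Lambda=1$ & $n=\lceil1/\eps\rceil$ & $N\le\exp(\eps^2d/200)$\\
\textup{(ii)} & $\Lambda\ge1$ & $n=\lceil1/\eps\rceil$ & $N\le d^{-2}\,d^{\,\log d/(18\log(\Lambda/\eps))}$\\
\textup{(iii)} & $\Lambda\ge1$ & $n=\lceil d^{\log^2d}\rceil$ & $N\le d^{-2}\,n^{\,\log d/(110\Lambda^2\log(1/\eps))}$\\
\hline
\end{tabular}
\end{center}
In \textup{(i)} the laws are supported in $[-\sigma,\sigma]^d$.
\end{theorem}

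Part (i) matches the bound $e^{O(d)}$ of Corollary~\ref{cor:fixed}. Part (ii) matches the sample factor in Theorem~\ref{thm:main}. Part (iii) shows that no bound $N\le n^{O(1)}d^{O(\log d)}$ can hold when $\Lambda=o(\sqrt{\log d})$.

All three families come from one construction (Appendix~\ref{app:lower}). The base is a mixture of two classes, and in each class the data consist of many independent blocks. The block laws of the two classes differ by a complicated perturbation. After noise, a single block reveals almost nothing about such a perturbation, so the informed learner can ignore it. Added over the blocks, these traces reveal much about the class, so the uninformed learner has to learn it.

\section{Discussion and limitations}\label{sec:discussion}

\textbf{The noise ratio.} For fixed $\eps$ and quasi-polynomial $n$, a ratio polylogarithmic in $d$ is necessary and sufficient. We have not determined its exponent. In particular, we do not know whether the factor $\log(nd)$ in $\Lambda_0$ is needed, and this factor makes Theorem~\ref{thm:main} uninformative when $n$ is exponentially large. The constants are not optimized, and the results are not meant as predictions at the dimensions of image data.

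\textbf{Computation.} Both learners are measured only by their use of data. The minimum distance step searches an exponentially large class, and the informed learner may call the score without limit. Theorem~\ref{thm:main} therefore places no bound on the computational value of a pretrained model.

\textbf{Weights and loss.} Assumption~\ref{ass:weight} is the case $\mathrm s=\infty$ of \citet{suchkov}, and we do not treat vanishing weights. The uninformed guarantee holds in total variation and in the truncated loss \eqref{eq:loss}. We do not claim it for the untruncated loss, which can be dominated by rare paths.

\appendix

\section{The energy identity and the loss}\label{app:harmonic}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Whether $X\sim P$ or $X\sim Q$, the increments of the path above level $u$ have the same law and are independent of $Y_u$. So $h(u,Y_u)$ is the likelihood ratio of the two path laws on $\sigma(Y_v:v\ge u)$, and it is a martingale in decreasing $u$. It is continuous because $h$ is smooth. It tends to $1$ because $\E|h(u,Y_u)-1|=2\TV(P_u,Q_u)\to0$ as $u\to\infty$. Covariation is a limit in probability of sums of products of increments, so it does not depend on the direction of time. In the forward direction It\^o's formula gives the stated value.
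\end{proof}

With $h,h'$ on the right evaluated at $(\sigma,Y_\sigma)$, It\^o's formula yields
\begin{equation}\label{eq:ito}
2\,\E\,\En_\sigma(\nabla h-\nabla h')=\E(h-h')^2,\qquad
12\,\E\,\En_\sigma\big((h-1)\nabla h\big)=\E(h-1)^4,
\end{equation}
whenever $h$ and $h'$ have finite fourth moments.

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
(i) Both ratios take values in $[1/\kappa,\kappa]$. It\^o's formula for $h\log(h/h')-h+h'$ gives
\[
\E\,\En_\sigma\big(\sqrt h\,(g-g')\big)=\E\big[h\log(h/h')-h+h'\big]\asymp\E(h-h')^2,
\]
which is the second relation. For the first, put $A=\En_\sigma(g-g')$ and stop the reverse path when the accumulated energy reaches $1$. We have $|g-g'|^2\le2\kappa^2(|\nabla h|^2+|\nabla h'|^2)$. The conditional expected quadratic variation of a $[0,\kappa]$-valued martingale after a stopping time is at most $\kappa^2$. Hence $\E A\le\E[1\wedge A]+C\,\PP(A\ge1)\le C\,\E[1\wedge A]$.

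(ii) Let $\Delta$ be the integral in the statement, $\bar P=(P+P')/2$ and $h=P_u/\bar P_u$. Work first with $X\sim\bar P$. Then $\E(h-1)^2=\Delta/2$, so $\E\,\En_\sigma(\nabla h)=\Delta/4$. By Doob's inequality, $|h-1|$ exceeds $1/2$ somewhere on the path with probability at most $2\Delta$. On the other paths,
\[
|\nabla\log(P_u/P'_u)|=\frac{2|\nabla h|}{h(2-h)}\le\frac83|\nabla h|.
\]
The truncated energy thus has mean at most $2\Delta+16\Delta/9\le4\Delta$. It remains to use $P\le2\bar P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $P$ be carried by disjoint sets $A_1,\dots,A_m$ of diameter at most $a\sigma$. By Jensen's inequality, $1/P_\sigma(y)\le P(A_i)^{-2}\int_{A_i}\gamma_\sigma(y-x')^{-1}P(dx')$. Also $\int\gamma_\sigma(y-x)^2/\gamma_\sigma(y-x')\,dy=e^{|x-x'|^2/\sigma^2}$. Using the cell that contains $x$, we get
\begin{equation}\label{eq:hs}
\iint\frac{\gamma_\sigma(y-x)^2}{P_\sigma(y)}\,dy\,P(dx)\le me^{a^2}.
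\end{equation}
Hence the empirical measure of $N$ points has $\E\int(\hat P_\sigma-P_\sigma)^2/P_\sigma\le me^{a^2}/N$. This applies to $p_0$ and to $q_0$. The number $N'$ of accepted points satisfies $\E(N'+1)^{-1}\le\kappa/N$, and if $N'=0$ we take any $\hat Q$. Conclude as in Step 4 of the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{The label complexity of alignment}\label{app:structure}

For $X\sim P$ let $Kf(y)=\E[f(X)\mid Y_\sigma=y]$. This is a contraction from $L^2(P)$ to $L^2(P_\sigma)$, and the left side of \eqref{eq:hs} is its squared Hilbert--Schmidt norm. The squared maximal correlation is
\[
\lambda_1(P,\sigma)=\sup_f\frac{\Var Kf}{\Var f}=\sup_g\frac{\Var\E[g(Y_\sigma)\mid X]}{\Var g(Y_\sigma)}.
\]
When $K$ is compact, $1=\lambda_0\ge\lambda_1\ge\cdots$ denote the eigenvalues of $K^*K$.

\begin{lemma}[Poincar\'e constants and the channel]\label{lem:channel}
\leavevmode
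\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\CP(\mu*\gamma_s)\le\CP(\mu)+s^2$. Taking a marginal does not increase $\CP$. If $d\mu'/d\mu$ varies by a factor of at most $\kappa$, then $\CP(\mu')\le\kappa\,\CP(\mu)$.
\item $\CP(P_\sigma)\le\sigma^2/(1-\lambda_1(P,\sigma))$, and $\lambda_1(P,\sigma)\le\CP(P_r)/(\sigma^2-r^2)$ for $r<\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is standard \citep[Chapter 4]{bgl}. For (ii), the Gaussian Poincar\'e inequality gives
\[
\Var g=\E\Var(g\mid X)+\Var\E[g\mid X]\le\sigma^2\E|\nabla g|^2+\lambda_1\Var g,
\]
where $g=g(Y_\sigma)$. Next put $G(Y_r)=\E[g\mid Y_r]$. Gaussian integration by parts and Bessel's inequality give $|\nabla G|^2\le\Var(g\mid Y_r)/(\sigma^2-r^2)$. Hence $\Var\E[g\mid X]\le\Var G\le\CP(P_r)\Var g/(\sigma^2-r^2)$.
\end{proof}

\begin{lemma}[An informed estimator]\label{lem:informed}
Let $A_1,A_2,\dots$ be disjoint sets of total $p_0$-mass at least $1-\delta$, and let $K_i$ be the operator $K$ for $P^i=p_0(\cdot\mid A_i)$. Suppose there are subspaces $V_i\subset L^2(P^i)$ of total dimension $m$ such that $\|K_if\|^2\le\lambda\|f\|^2$ for $f\perp V_i$. Then $\Risk_n(p_0,\sigma)\le C(m/n+\lambda+\delta)$.
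\end{lemma}
\begin{proof}
Extend the functions in $V_i$ by zero. Let $e_1,\dots,e_m$ be an orthonormal basis of $\bigoplus V_i$ in $L^2(p_0)$, and let $\Pi$ be the projection onto this space. Query $n$ independent points from $p_0$ and put $\tilde w=\sum_j\big(n^{-1}\sum_lw(X_l)e_j(X_l)\big)e_j$. Then $\E\|\tilde w-\Pi w\|^2\le\bar B^2m/n$. Conditioning on the cell of $X$ in addition to $Y_\sigma$ can only increase the norm of a conditional expectation, so $\|K(w-\Pi w)\|^2\le\bar B^2(\lambda+\delta)$.

The image of the admissible weights under $K$ is closed and convex. Let $K\hat w$ be the projection of $K\tilde w$ onto it. Then $\E\|K(\hat w-w)\|^2\le2\bar B^2(m/n+\lambda+\delta)$, and the normalizing constants of $\hat w$ and $w$ differ by at most $\|K(\hat w-w)\|$. Output the guidance of $\hat w$ and apply Proposition~\ref{prop:loss}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(i)]
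The claim is trivial for $r>\sigma/2$. Otherwise Lemma~\ref{lem:channel}(ii) gives $\lambda_1(P^i,\sigma)\le3r^2/\sigma^2$ on every cell. Apply Lemma~\ref{lem:informed} with $V_i$ the constants.
\end{proof}

For a labelling $\iota:\R^d\to\{1,\dots,8m\}$ with cells $A_i=\iota^{-1}(i)$, the least probability of error in predicting $\iota(X)$ from $Y_\sigma$ is $\mathrm{err}(\iota)=1-\E\max_iK\one_{A_i}(Y_\sigma)$. Call a cell \emph{heavy} if $\alpha_i:=p_0(A_i)\ge1/m$, and \emph{light} otherwise.

\begin{lemma}[A decodable partition]\label{lem:partition}
For every $\eta>0$ there is a labelling with $\mathrm{err}(\iota)\le\eta\log(8m)$ such that every heavy cell satisfies $\CP(P^i_\sigma)\le128\,\sigma^2/\eta^2$.
\end{lemma}
\begin{proof}
Step 1 (a near-maximizer). Labellings modulo null sets form a complete metric space under the distance $p_0(\iota\ne\iota')$. The functional
\[
F(\iota)=\eta\sum_i\alpha_i\log(1/\alpha_i)-\mathrm{err}(\iota)
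\]
is bounded and continuous, and it vanishes at a constant labelling. The variational principle of \citet{ekeland} provides $\iota$ with $F(\iota)\ge0$ and
\begin{equation}\label{eq:ekeland}
F(\iota')\le F(\iota)+\tfrac\eta4\,p_0(\iota\ne\iota')\qquad\text{for all }\iota'.
\end{equation}
Since the entropy is at most $\log(8m)$, the bound on $\mathrm{err}(\iota)$ follows.

Step 2 (moving part of a heavy cell). Let $A_i$ be heavy and let $j$ be a label of least mass, so that $\alpha_j\le1/(8m)\le\alpha_i/8$. Take $S\subset A_i$ with $\beta=P^i(S)\le1/2$, and let $\iota'$ give $S$ the label $j$. The entropy increases by
\[
\int_0^{\alpha_i\beta}\log\frac{\alpha_i-t}{\alpha_j+t}\,dt\ \ge\ \alpha_i\int_0^\beta\log\frac{1-t}{1/8+t}\,dt\ \ge\ \tfrac34\alpha_i\beta,
\]
because the last integral is concave in $\beta$ and equals $0.380\ldots>3/8$ at $\beta=1/2$.

Put $a=K\one_S$ and $b=K\one_{A_i\setminus S}$. The posterior probability $a+b$ of label $i$ becomes $b$, that of label $j$ increases by $a$, and the others are unchanged. So the largest posterior probability drops by at most $\min(a,b)$. Let $\E^i$ denote expectation with $X\sim P^i$, and put $\pi=K_i\one_S(Y_\sigma)$. The error increases by at most
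\[
\E\min(a,b)=\alpha_i\,\E^i\min(\pi,1-\pi)\le2\alpha_i\,\E^i[\pi(1-\pi)].
\]
Comparing with \eqref{eq:ekeland}, we obtain $\E^i[\pi(1-\pi)]\ge\eta\beta/4$.

Step 3 (Cheeger's inequality). The operator $K_i^*K_i$ is a Markov kernel reversible for $P^i$, with spectral gap $1-\lambda_1(P^i,\sigma)$. Its stationary flow from $S$ to $S^c$ is $\E^i[\pi(1-\pi)]$. By \citet[Theorem 2.1]{lawler}, if this flow is at least $\phi\,P^i(S)P^i(S^c)$ for all $S$, then the gap is at least $\phi^2/8$. Step 2 allows $\phi=\eta/4$. Lemma~\ref{lem:channel}(ii) completes the proof.
\end{proof}

\begin{lemma}[Light cells]\label{lem:light}
For any labelling, the total mass $\delta$ of the light cells satisfies $\delta\le C\big(\Risk_n(p_0,\sigma)+\mathrm{err}(\iota)+n/m\big)$.
\end{lemma}
\begin{proof}
Give the light cells independent uniform signs $s_i$, and put $s_i=0$ on the heavy cells. Let $f(x)=s_{\iota(x)}$ and
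\[
w=\tfrac12(B+\bar B)(1+\theta f),\qquad\theta=\frac{\bar B-B}{\bar B+B}.
\]
Consider an informed learner with worst-case risk $R$. By Proposition~\ref{prop:loss}(i) and the remark following it, the learner yields an estimate $\hat h$ of $h^*(\sigma,\cdot)=(1+\theta Kf)/(1+\theta\int f\,dp_0)$ with mean squared error at most $CR$. The mean of $(\int f\,dp_0)^2$ over the signs is at most $1/m$. So $\hat f=(\hat h-1)/\theta$ satisfies $\E\|\hat f-Kf\|^2\le C(R+1/m)$.

Let $(X,Y_\sigma)$ be a fresh pair. The conditional mean $Kf(Y_\sigma)$ predicts $f(X)$ at least as well as the value $s_i$ of the decoded label does. Thus $\E(Kf(Y_\sigma)-f(X))^2\le4\,\mathrm{err}(\iota)$, and
\[
\E\big(\hat f(Y_\sigma)-f(X)\big)^2\le C\big(R+1/m+\mathrm{err}(\iota)\big).
\]
Each query reveals one sign. Given the learner's randomness and the answers, the signs of the unqueried light cells remain uniform. These cells have mass at least $\delta-n/m$, so the left side is at least $\delta-n/m$.
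\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(ii)]
Apply Lemma~\ref{lem:partition} with $\eta=\eps/\log(8m)$, and put $r=12\sigma/\eta$. There are at most $m$ heavy cells. Each satisfies $\CP(P^i_r)\le128\sigma^2/\eta^2+r^2\le2r^2$. Lemma~\ref{lem:light} bounds the remaining mass.
\end{proof}

\section{Polynomial approximation and density estimation}\label{app:density}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let $X\sim\mu$ with $\CP(\mu)\le\rho^2$, and let $Y=X+s\xi$ with $\xi\sim\gamma_1$ independent. If $k\rho^2\le s^2/6$, then for every $f\in L^2(\mu)$ the function $\E[f(X)\mid Y]$ is within $L^2$ distance $(2\rho\sqrt k/s)^k\|f\|$ of the polynomials in $Y$ of degree less than $k$.
\end{lemma}
\begin{proof}
Let $g\in L^2(\mu*\gamma_s)$ be orthogonal to these polynomials, and put $G(x)=\E g(x+s\xi)$. By duality it suffices to prove $\|G\|_{L^2(\mu)}\le(2\rho\sqrt k/s)^k\|g\|$. Tensors carry the Euclidean norm. The function $G$ is smooth, and we put $b_j=\|\nabla^jG\|_{L^2(\mu)}$. The Hermite expansion in $\xi$ gives
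\begin{equation}\label{eq:parseval}
\sum_{j\ge0}\frac{s^{2j}}{j!}\,b_j^2=\|g\|^2.
\end{equation}

Step 1 (Appell polynomials). A Poincar\'e measure has a finite Laplace transform near zero. Define symmetric tensors $A_l(x)$ by
\[
\frac{e^{\theta\cdot x}}{\E e^{\theta\cdot X}}=\sum_{l\ge0}\langle A_l(x),\theta^{\otimes l}\rangle.
\]
Then $A_0=1$ and $\E A_l(X)=0$ for $l\ge1$. For a symmetric tensor $S$ with slices $S_a$ we have $\partial_a\langle A_l,S\rangle=\langle A_{l-1},S_a\rangle$. Induction with the Poincar\'e inequality gives $\|\langle A_l,S\rangle\|_{L^2(\mu)}\le\rho^l|S|$. By duality, applied to each coordinate of a tensor field $F$,
\begin{equation}\label{eq:appell}
\big|\E[F(X)\otimes A_l(X)]\big|\le\rho^l\|F\|_{L^2(\mu)}.
\end{equation}

Step 2 (orthogonality). The product of $e^{s\theta\cdot\xi-s^2|\theta|^2/2}$ and $e^{\theta\cdot X}/\E e^{\theta\cdot X}$ depends only on $Y$. Its term of order $j$ in $\theta$ is a polynomial in $Y$ of degree at most $j$. Multiply this term by $g(Y)$ and integrate by parts in $\xi$. For $j<k$ we get
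\[
\sum_{l=0}^j\frac{s^{2(j-l)}}{(j-l)!}\,\mathrm{Sym}\,\E\big[\nabla^{j-l}G(X)\otimes A_l(X)\big]=0.
\]
Isolate the term $l=0$. By \eqref{eq:appell} and $j!/(j-l)!\le k^l$,
\[
|\E\nabla^jG(X)|\le\sum_{l=1}^j(k\rho/s^2)^l\,b_{j-l}.
\]

Step 3 (recursion). The Poincar\'e inequality gives $b_j\le|\E\nabla^jG(X)|+\rho\,b_{j+1}$. With $a_j=\rho^jb_j$, Step 2 therefore yields
\[
a_j\le a_{j+1}+\sum_{l=1}^j6^{-l}a_{j-l},\qquad j<k.
\]
We claim that $a_j\le2a_{j+1}$ for all $j<k$. If this holds below $j$, then $a_{j-l}\le2^la_j$, so the sum is at most $a_j/2$ and the claim holds at $j$. Finally, \eqref{eq:parseval} gives $b_0\le2^ka_k\le(2\rho/s)^k\sqrt{k!}\,\|g\|$.
\end{proof}

\begin{lemma}[A finite class]\label{lem:net}
Let $d\ge4$ and $1\le k\le d$. The nets in Definition~\ref{def:class} can be chosen so that $\log|\mathcal A_k|\le Cd^{k+5}$ and the following holds. If $P$ has mean of norm at most $d$, and $\CP(P_r)\le2r^2$ for some $r\le d^{-5/k}/(4\sqrt k)$, then $P_1$ is within total variation $C/d$ of $\mathcal A_k$.
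\end{lemma}
\begin{proof}
Let $X\sim P$, and write $Y=(y_1,\dots,y_d)$ for its noisy version at level $1$. Then $\CP(P_1)\le2$.

Step 1 (the nets). A polynomial $F$ of degree less than $k$ satisfies $\|x\cdot\nabla F\|\le|x|\sqrt k\,\|F\|$ in $L^2(\gamma_1)$. By Taylor's formula, translation by $x$ multiplies its norm by at most $e(1+|x|\sqrt k)^k$, and the same holds for the inverse translation. Chebyshev's inequality gives $\PP(|X|\le2d)\ge1/2$. Jensen's inequality and exponential concentration under a Poincar\'e inequality give $\||X|\|_{2k}\le\||Y|\|_{2k}\le Cd$. Hence, with $\Gamma=(Cd)^{2k}$,
\[
\Gamma^{-1}\|F\|_{L^2(\gamma_1)}\le\|F\|_{L^2(P_1)}\le\Gamma\|F\|_{L^2(\gamma_1)}.
\]
The polynomials in $y_{<i}$ of degree less than $k$ form a space of dimension at most $d^{k-1}$. In this space fix a minimal $d^{-5}/\Gamma$-net of the $L^2(\gamma_1)$ ball of radius $\Gamma$. It approximates every such polynomial with $\|F\|_{L^2(P_1)}\le1$ within $d^{-5}$ in $L^2(P_1)$. A member of $\mathcal A_k$ uses $4d^4$ polynomials, so $\log|\mathcal A_k|\le4d^{k+3}\log(3\Gamma^2d^5)\le Cd^{k+5}$.

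Step 2 (bin probabilities). Let $J$ be a bin, and let $X'$ consist of the first $i-1$ coordinates of $Y_r$. Given $X'$, the variables $y_{<i}$ and $y_i$ are independent. So $\PP(y_i\in J\mid y_{<i})=\E[f(X')\mid y_{<i}]$ for some $0\le f\le1$. Apply Lemma~\ref{lem:poly} with $\rho^2=2r^2$ and $s^2=1-r^2\ge15/16$. Its hypothesis holds, and its error is at most $(4r\sqrt k)^k\le d^{-5}$. The orthogonal projection onto the polynomials has norm at most $1$. Thus an element of the net is within $2d^{-5}$ of $\PP(y_i\in J\mid y_{<i})$ in $L^2$.

Step 3 (assembly). Summed over the bins, the expected $\ell_1$ error is at most $8d^{-2}$. Also $\PP(|y_i|>2d)\le2d^{-2}$, so the error is still $O(d^{-2})$ after projection onto the simplex. The conditional density of $y_i$ is a mixture of unit Gaussians, so its derivative has $L^1$ norm at most $1$. Averaging it over bins of length $d^{-2}$ therefore costs at most $d^{-2}$ in $L^1$. The total variation between two joint laws is at most the sum over $i$ of the total variations between their conditional laws, averaged under the first. This sum is $O(1/d)$.
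\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
We may assume $u=1$ and $d\ge4$. Let $P^i$ and $\alpha_i$ be the conditional laws and masses of the cells. A point drawn from $P^i_1$ lies within $2\sqrt d\le d$ of its mean with probability at least $1/2$. The expected total mass of the cells whose mean has no centre within distance $d$ is therefore at most $\sum_i\alpha_i(1-\alpha_i/2)^{md}\le2/d$. By Lemma~\ref{lem:net}, the expected distance from $P_1$ to the candidate class $\mathcal Q$ is at most $\delta+C/d$.

There are at most $(e(d+1))^m$ multisets of $m$ centres, and the net of the simplex can be taken with at most $(3d)^m$ points. Hence $\log|\mathcal Q|\le Cmd^{k+5}$. From $N'$ points, the minimum distance estimate over a finite class has expected total variation error at most
\[
3\min_{q\in\mathcal Q}\TV(q,P_1)+C\sqrt{\log(2|\mathcal Q|)/N'}
\]
\citep[Chapter 6]{devroye}. Here $N'\ge md^{k+7}/2$, so the last term is at most $C/d$. Finite Gaussian mixtures approximate $P_1$ arbitrarily well, so the final step at most doubles the error and adds $1/d$.
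\end{proof}

\section{The separations}\label{app:lower}

By scaling we take $\sigma=1$. Let $\nu$ be a law on $\R^D$. Call $\phi:\R^D\to\R^M$ an \emph{$(M,\tau)$-signal at level $\Lambda$} if, for $X\sim\nu$,
\begin{equation}\label{eq:signal}
|\phi|\le1,\qquad\E[\phi(X)\phi(X)^\top]\preceq I/M,\qquad\sum_j\Var\E[\phi_j(X)\mid Y_\Lambda]\ge\tau.
\end{equation}

\begin{proposition}[Amplification]\label{prop:amplify}
Suppose $\nu$ has an $(M,\tau)$-signal at level $\Lambda$, that $d\ge6D/\tau+1$, and that $1\le N\le cM\tau^2$. Then there are $L\le6/\tau$, $\theta\in(0,1/4]$, $a\in(0,1]$ and a finite set $\mathcal F$ of functions, with $|f|\le2$ and $\int f\,d\nu=0$, for which the following holds. Put
\[
P^0=\nu^{\otimes L}\otimes\delta_0,\qquad P^f=\big((1+\theta f)\nu\big)^{\otimes L}\otimes\delta_a,\qquad p_0^f=\tfrac12(P^0+P^f),
\]
padded with zero coordinates up to dimension $d$. Let $w=B$ where coordinate $DL+1$ vanishes, and $w=\bar B$ elsewhere. Then the family $\{p_0^f\}$ satisfies both lower bounds in the definition of a separated triple.
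\end{proposition}
\begin{proof}
Step 1 (packing). Let $Tf=\E[f(X)\mid Y_\Lambda]-\E f(X)$ for $X\sim\nu$. For a standard Gaussian vector $G\in\R^M$ put $f_G=|\phi|\sin(G\cdot\phi/|\phi|)$, with $f_G=0$ where $\phi=0$. By \eqref{eq:signal}, the map $G\mapsto Tf_G$ is $M^{-1/2}$-Lipschitz into $L^2(\nu_\Lambda)$. It is odd, and $\E[G_jf_G]=e^{-1/2}\phi_j$. Bessel's inequality gives
\[
\tau/e\le\bar\tau:=\E\|Tf_G\|^2\le1,
\]
and $\E\|Tf_G-Tf_{G'}\|^2=2\bar\tau$ for an independent copy $G'$. The hypothesis $1\le cM\tau^2$ makes $M\bar\tau$ as large as we wish. By Gaussian concentration, each of the events $\|Tf_G\|^2>2\bar\tau$ and $\|Tf_G-Tf_{G'}\|^2<\bar\tau$ has probability at most $e^{-c'M\bar\tau}$, with $c'$ absolute. Taking independent copies and centring them, we obtain $\mathcal F$ with $\log|\mathcal F|\ge c'M\bar\tau/3$ and
\[
\|Tf\|^2\le2\bar\tau,\qquad\|Tf-Tf'\|^2\ge\bar\tau\quad(f\ne f').
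\]
Put $L=\lceil1/\bar\tau\rceil$, so that $1\le L\bar\tau\le2$.

Step 2 (likelihood ratios). Expectations in Steps 2 and 3 are taken with $X\sim P^0$. Let $h_f=P^f_u/P^0_u$. For $a=0$, its value at level $\Lambda$ is $\prod_{l\le L}(1+x_l)$, where $x_l$ is $\theta Tf$ evaluated at the $l$-th noisy block. The $x_l$ are independent and centred, with $|x_l|\le2\theta$ and $\sum_l\E x_l^2\le4\theta^2$. The terms of the expanded products are orthogonal, so the linear terms give
\[
\E(h_f-h_{f'})^2\ge L\theta^2\|Tf-Tf'\|^2\ge\theta^2.
\]
Next, $\E h_f^4\le\prod_l(1+9\,\E x_l^2)\le e^{36\theta^2}$. The Burkholder--Rosenthal inequality \citep{burkholder}, applied to the martingale of partial products, gives
\[
\E(h_f-1)^4\le C\,\E h_f^4\,\Big[\Big(\sum_l\E x_l^2\Big)^2+\sum_l\E x_l^4\Big]\le C\theta^4.
\]
For $a>0$ the ratio has one more factor, which tends to $1$ in $L^4$ as $a\to0$. Given $\theta$, fix $a$ so small that
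\begin{equation}\label{eq:moments}
\E(h_f-h_{f'})^2\ge\theta^2/2,\qquad\E(h_f-1)^4\le C\theta^4.
\end{equation}

Step 3 (separation). The guidance for the base $p_0^f$ is
\[
g_f=\nabla\log\frac{B+\bar Bh_f}{1+h_f}=\psi(h_f)\nabla h_f,\qquad\psi(t)=\frac{\bar B-B}{(B+\bar Bt)(1+t)}.
\]
The function $\psi$ is bounded and Lipschitz on $[0,\infty)$. Write $\|g\|_*^2=\E\,\En_\Lambda(g)$. By \eqref{eq:ito} and \eqref{eq:moments},
\[
\|\nabla h_f-\nabla h_{f'}\|_*\ge\theta/2,\qquad\|g_f-\psi(1)\nabla h_f\|_*\le C\theta^2.
\]
Fix $\theta$ small in terms of $\kappa$. Then $A=\En_\Lambda(g_f-g_{f'})$ has $\E A\ge c$. It also has $\E A^2\le C$, by $|g_f|\le C|\nabla h_f|$, the Burkholder--Davis--Gundy inequality and \eqref{eq:moments}. Since $A\le t(1\wedge A)+A^2/t$ for $t\ge1$, it follows that $\E[1\wedge A]\ge c$.

The targets are $q_0^f=(BP^0+\bar BP^f)/(B+\bar B)$. With $\zeta=h_f-h_{f'}$ at level $\Lambda$, H\"older's inequality gives
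\[
\TV(q^f_\Lambda,q^{f'}_\Lambda)\ge\tfrac14\E|\zeta|\ge\tfrac14(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}\ge c.
\]

Step 4 (Fano's inequality). Since $p_0^f\ge P^0/2$, the loss under $p_0^f$ is at least half the truncated loss under $P^0$. The latter is a squared distance that does not depend on $f$. By Step 3, a sufficiently accurate estimate of $g_f$ or of $q_\Lambda^f$ therefore identifies $f$. Any two of the laws $p_0^f$ have density ratio at most $3^L$. So $N$ samples carry at most $NL\log3\le3N/\bar\tau$ nats about a uniform $f\in\mathcal F$. For $N\le cM\tau^2$ with $c$ small, this plus $\log2$ is at most $\frac12\log|\mathcal F|$. By Fano's inequality, identification fails with probability at least $1/2$.
\end{proof}

To bound the informed risk we need the effect of the perturbation on the spectrum.

\begin{lemma}[Bounded perturbations]\label{lem:perturb}
Suppose $K$ is compact for $\nu$, and $\nu/2\le\tilde\nu\le3\nu/2$. Then the eigenvalues for $\tilde\nu$ satisfy $\tilde\lambda_j\le\min(3\lambda_j,\lambda_j^{1/3})$.
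\end{lemma}
\begin{proof}
On functions $g(Y_\sigma)$ modulo constants, consider $\mathsf a(g)=\Var\E[g\mid X]$ and $\mathsf b(g)=\E\Var(g\mid X)$. The $\lambda_j$ with $j\ge1$ are the max-min values of $\mathsf a/(\mathsf a+\mathsf b)$. We have $\tilde{\mathsf a}\le3\mathsf a/2$ and $\tilde{\mathsf b}\ge\mathsf b/2$. Hence $1/\tilde\lambda_j\ge1+(1/\lambda_j-1)/3$. The right side is at least $1/(3\lambda_j)$, and by concavity it is at least $\lambda_j^{-1/3}$.
\end{proof}

The laws $P^0$ and $P^f$ have disjoint supports, and the eigenvalues of a product law are the products of the eigenvalues of its factors. Lemmas~\ref{lem:informed} and~\ref{lem:perturb} thus give
\begin{equation}\label{eq:twocells}
\Risk_n(p_0^f,1)\le C\big(1/n+\lambda_1(\nu,1)\big).
\end{equation}

\begin{lemma}[A code just above capacity]\label{lem:code}
For $D\ge D_0(\eps)$ there is a law $\nu$ on $\{\pm\sqrt\eps\}^D$ with $\lambda_1(\nu,1)\le52\eps$ that has an $(M,\eps/9)$-signal at level $1$, where $M\ge e^{\eps D/3}$.
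\end{lemma}
\begin{proof}
Step 1 (the code). Let $U$ be uniform on $\{\pm\sqrt\eps\}^D$, let $Q=U*\gamma_1$, and put
\[
\ell_x(y)=\gamma_1(y-x)/Q(y)=\prod_i\big(1+\tanh(x_iy_i)\big).
\]
In one coordinate, the squared maximal correlation is $\E\tanh^2(\sqrt\eps\,y_1)$. It is at most $\eps(1+\eps)$, and at least the squared linear correlation $\eps/(1+\eps)$. In particular $\lambda_1(U,1)\le2\eps$.

For $y=x+\xi$, the variable $\log\ell_x(y)$ is a sum of $D$ independent terms whose common law does not depend on $x$. Their variance $V$ is finite and positive. Their mean $I$ is the mutual information in one coordinate. Pinsker's inequality and the Gaussian capacity bound give $\eps/3\le I\le\eps/2$. Let $z>0$ be the upper $\eps$-quantile of the standard normal law, and put $M=\lceil\exp(DI+z\sqrt{DV})\rceil$. By the central limit theorem, as $D\to\infty$,
\begin{equation}\label{eq:clt}
\PP\big(\ell_x(x+\xi)\ge M\big)\to\eps,\qquad\pi:=\PP\big(\ell_x(x+\xi)>M/D^2\big)\to\eps.
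\end{equation}
Draw $x^1,\dots,x^M$ independently from $U$. They are distinct with probability tending to $1$, because $2I<\log2$. Put
\[
\nu=\frac12U+\frac1{2M}\sum_j\delta_{x^j},\qquad\text{so that}\qquad\nu_1=\frac{1+\bar\ell}{2}\,Q,\qquad\bar\ell=\frac1M\sum_j\ell_{x^j}.
\]

Step 2 (the signal). Let $\phi_j$ be the indicator of $x^j$. For distinct codewords $\nu(\{x^j\})\le1/M$, so the first two conditions in \eqref{eq:signal} hold. By Bayes' rule,
\[
\sum_j\Var K\phi_j\ge S-\frac1M,\qquad S=\sum_j\int\frac{(\ell_{x^j}/M)^2}{2(1+\bar\ell)}\,dQ\le\frac12.
\]
Each $\ell_{x^i}(y)$ has mean $1$ over the choice of $x^i$. Jensen's inequality in the codewords other than $x^j$ gives
\[
\E S\ge\frac12\,\E\frac{\ell_x(x+\xi)/M}{2+\ell_x(x+\xi)/M}\ge\frac16\,\PP\big(\ell_x(x+\xi)\ge M\big)\ge\frac\eps7
\]
for large $D$. Hence $S\ge\eps/8$ with probability at least $\eps/28$, and in that case $S-1/M\ge\eps/9$.

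Step 3 (the maximal correlation). Put $e_x=\ell_x\one\{\ell_x\le M/D^2\}-1\in L^2(Q)$. For $g\in L^2(Q)$,
\begin{equation}\label{eq:split}
\E g(x+\xi)-\int g\,dQ=\langle e_x,g\rangle_Q+R_x,\qquad R_x^2\le\pi\,\E g(x+\xi)^2,
\end{equation}
by the Cauchy--Schwarz inequality. For large $D$ we have $\pi\le2\eps$ and $\|e_x\|_Q^2\le2M/D^2$. From \eqref{eq:split} and $\lambda_1(U,1)\le2\eps$, the operator $\int e_x\otimes e_x\,U(dx)$ has norm at most $8\eps$.

We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}: for independent positive semidefinite matrices of order $p$ and norm at most $b$, whose sum has mean of norm at most $\mu$, the sum has norm at least $2\mu$ with probability at most $p(e/4)^{\mu/b}$. The $e_x$ span a space of dimension at most $2^D$. Therefore
\[
\PP\Big(\Big\|\frac1M\sum_je_{x^j}\otimes e_{x^j}\Big\|\ge16\eps\Big)\le2^D(e/4)^{4\eps D^2}\to0.
\]
Outside this event $\int\langle e_x,g\rangle_Q^2\,\nu(dx)\le12\eps\|g\|_Q^2$. If $\|g\|_{L^2(\nu_1)}=1$, then $\|g\|_Q^2\le2$, and \eqref{eq:split} gives $\Var\E[g(Y_1)\mid X]\le48\eps+2\pi\le52\eps$ for $X\sim\nu$. For large $D$, the conclusions of the three steps hold together with positive probability.
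\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $\nu$ from Lemma~\ref{lem:code} with $D=\lfloor\eps d/55\rfloor$ and $\tau=\eps/9$. For large $d$ we have $6D/\tau+1\le d$ and $cM\tau^2\ge\exp(\eps^2d/200)$. Apply Proposition~\ref{prop:amplify} and \eqref{eq:twocells}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Let $D=\lfloor\sqrt d\rfloor$ and $0<v\le\log^2d$. Let $\nu$ be the law of $\sqrt v\,z$, with $z$ standard Gaussian in $\R^D$. At noise level $u$, the Hermite polynomials of degree $j$ in $z$ have eigenvalue $(1+u^2/v)^{-j}$. We first show that Proposition~\ref{prop:amplify} applies whenever
\begin{equation}\label{eq:gauss}
1\le N\le d^{-2}\,d^{\,\log d/(9\log(1+\Lambda^2/v))}.
\end{equation}

Put $k=\lfloor\log d/(3\log(1+\Lambda^2/v))\rfloor$, so that $1\le k\le\log^3d$. Let $M=\binom Dk$ and $\phi^0=M^{-1/2}(\prod_{i\in S}z_i)_{|S|=k}$. The second moment matrix of $\phi^0$ is $I/M$, and its sum of variances in \eqref{eq:signal} is $(1+\Lambda^2/v)^{-k}\ge d^{-1/3}$. Maclaurin's inequality gives $|\phi^0|^2\le(|z|^2/D)^k$, and $\E(|z|^2/D)^j\le e^{j^2/D}$ for every integer $j\ge1$. With $p=\lceil\log d\rceil$ and $d$ large,
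\[
\E\big[|\phi^0|^2\one\{|\phi^0|>2\}\big]\le4^{-p}e^{k^2(p+1)^2/D}\le2/d.
\]
So $\phi=\frac12\phi^0\one\{|\phi^0|\le2\}$ is an $(M,\tau)$-signal with $\tau=d^{-1/3}/16$. For large $d$ we have $6D/\tau+1\le d$ and $M\ge(D/k)^k\ge d^{k/3}$. Hence $cM\tau^2\ge d^{k/3-1}$, which exceeds the right side of \eqref{eq:gauss}.

For (ii), take $v=\eps$. Then $\log(1+\Lambda^2/\eps)\le2\log(\Lambda/\eps)$, so \eqref{eq:gauss} covers the stated range. Since $\lambda_1(\nu,1)\le\eps$, the informed risk is bounded by \eqref{eq:twocells}.

For (iii), take $v=\log^2d/(12\log(1/\eps))$, which is at least $1$ for large $d$. Then $\log(1+\Lambda^2/v)\le\Lambda^2/v$, so \eqref{eq:gauss} again covers the stated range. By Lemma~\ref{lem:perturb}, each eigenvalue above $\eps$ of $P^0$ or $P^f$ at level $1$ corresponds to an eigenvalue above $\eps^3$ of $\nu^{\otimes L}$. Such an eigenvalue has Hermite degree at most
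\[
\frac{3\log(1/\eps)}{\log(1+1/v)}\le6v\log(1/\eps)=\tfrac12\log^2d.
\]
Since $DL\le d-1$, there are at most $d^{(\log^2d)/2}\le\sqrt n$ of them. Lemma~\ref{lem:informed}, with $V_i$ spanned by the corresponding eigenfunctions, gives $\Risk_n(p_0^f,1)\le C(n^{-1/2}+\eps)\le C\eps$.
\end{proof}

\end{document}
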